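# Technical Note: The Number of Customers Needed to Learn the Markov Chain Choice Model from Random Assortments in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markov chain choice model has about $n^2$ parameters for $n$ products. We study how many customers are needed to predict its choice probabilities to a fixed accuracy. Each product is offered independently with a known common probability, and the mean assortment size is $d\in[1,n/2]$. With unlimited computation, $n$ customers are necessary and sufficient, up to logarithmic factors. We give an algorithm that uses $n\min\{d,n/d\}$ customers, up to logarithmic factors, and runs in time polynomial in $n$ for each fixed accuracy. It applies to every Markov chain choice model and, more generally, to every ranking-based choice model. It returns predicted choice probabilities rather than a transition matrix. We also give matching conditional lower bounds for all polynomial-time algorithms on Markov chain choice models. For $d=n^\beta$, they rest on the planted clique conjecture when $1/2<\beta<1$ and on an analogous hypothesis for sparse graphs when $0<\beta\le1/2$. Under these hypotheses, the data requirement of efficient estimation peaks at about $n^{3/2}$ customers, when assortments contain $\sqrt n$ products.

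## 1 Introduction

A firm that wants to account for substitution between its products has to fit a choice model to its sales records. A flexible model can describe more substitution patterns, but it may need more records than the firm has, and it may be hard to fit. The Markov chain choice model of Blanchet et al. (2016) is a popular compromise. In this model, a customer moves from product to product according to a transition matrix until she finds one that is offered or gives up.

Şimşek and Topaloglu (2018) develop an expectation-maximization algorithm for this model. In their synthetic experiments, customers follow a ranking-based model, each product is offered independently with probability one half, and the fitted models are scored on fresh customers. The Markov chain model predicts better than the multinomial logit model when data are ample, but worse with 21 products and 1,000 customers. They attribute the reversal to the quadratic number of parameters. They also find that fitting a ranking-based model becomes computationally prohibitive on large data sets. These findings leave a basic question open. How fast must the number of customers grow with the number of products for a tractable method to predict well?

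In this paper, we answer this question for independently drawn assortments. The answer differs from the parameter count, it is not monotone in the assortment size, and it is set by computation rather than by information.

**Main Contributions.** Let $n$ be the number of products and $d$ the mean assortment size. The table gives the number of customers needed for a small fixed prediction error, up to factors of $n^{o(1)}$.

| Mean assortment size | Unlimited computation | Polynomial time | Basis of the polynomial-time lower bound |
|---|---|---|---|
| $d=n/2$ | $n$ | $n$ | Unconditional |
| $d=n^\beta$, $1/2<\beta<1$ | $n$ | $n^2/d$ | Planted clique conjecture |
| $d=n^\beta$, $0<\beta\le 1/2$ | $n$ | $nd$ | Its analogue for sparse graphs |

Our first main result, Theorem 7, gives the algorithm. It requires no lower bound on the parameters, no bound on the length of a customer's search and no repeated assortments. It covers all ranking-based models, so it applies to the synthetic design of Şimşek and Topaloglu (2018), where it uses a nearly linear number of customers. The number of customers is polynomial in the inverse accuracy, but the running time is exponential in a power of the inverse accuracy.

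Our second main result, Theorem 8, gives the lower bounds. They hold when the data come from a Markov chain choice model, whatever form the predictor takes. In particular, they apply to the expectation-maximization algorithm with polynomially many iterations and any efficient initialization. To our knowledge, no gap between the statistical and computational data requirements was previously known for this model.

**Related Literature.** Blanchet et al. (2016) and Gupta and Hsu (2017) identify the Markov chain choice model from the exact choice probabilities of prescribed assortments. Li et al. (2025) obtain finite-sample guarantees by offering prescribed assortments repeatedly, and Yu et al. (2026) design small families of assortments for estimation and nest identification. Chierichetti et al. (2021) show that describing a ranking-based model on all assortments takes about $n^2$ bits. We use their idea of sampling ranked lists in Theorem 1. Feldman and Kothari (2014) learn coverage functions under the uniform distribution, which is closely related to our case $d=n/2$.

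Our algorithm draws on work on mixture models. Projecting on the leading directions of a second moment matrix is due to Vempala and Wang (2004). Suresh et al. (2014) follow such a projection with a finite search, and Johnstone and Lu (2009) precede it with coordinate screening. The ingredient specific to choice data is an identity that lets us pool information across products when assortments are small.

Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013), and Shah et al. (2019) use one for pairwise comparisons. We use a rejection sampling device from Ma and Wu (2015), Hajek et al. (2015) and Brennan et al. (2018). Kothari et al. (2023) hide an unknown planted set among known ones, as we do. Our main difficulty is that the simulated assortments must have the prescribed distribution and the purchases must follow a valid Markov chain, although we do not know this chain.

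**Outline.** Section 2 states the learning problem. Section 3 describes the distribution of an assortment given the purchase. Section 4 develops the algorithm and Section 5 proves the lower bounds. Section 6 lists open questions.

## 2 Markov Chain Choice Model and Learning Problem

The products are $N=\{1,\dots,n\}$ with $n\ge3$, and $0$ is the no-purchase option. In the Markov chain choice model, a customer starts at $i\in N\cup\{0\}$ with probability $\lambda_i$ and moves from product $i$ to $j\in N\cup\{0\}$ with probability $\rho_{i,j}$. Facing assortment $S$, she chooses the first element of $S\cup\{0\}$ that she visits. If there is none, then she chooses $0$.

In a ranking-based model, a customer has a random list $\sigma$ of distinct products. She buys the first offered product on the list, and buys nothing if there is none. Listing products in the order of their first visits before reaching $0$ shows that every Markov chain choice model is ranking-based (Berbeglia 2016). In both models, $\Theta_k(S)$ is the probability of choosing $k\in S\cup\{0\}$.

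Each product is offered independently with a known probability $a\in[1/n,1/2]$, and $d=an$. A learner observes the assortment $S$ and choice $Z$ of $T$ independent customers. It returns a predictor $p$, which maps each $S$ to a distribution on $S\cup\{0\}$. We score the predictor on a fresh assortment by
$$\mathrm{TV}(p)=\tfrac12\,\mathbb E\sum_{k\in S\cup\{0\}}|p_k(S)-\Theta_k(S)|,\qquad \mathrm{KL}(p)=\mathbb E\sum_{k\in S\cup\{0\}}\Theta_k(S)\log\frac{\Theta_k(S)}{p_k(S)}.$$
The second score is the shortfall in out-of-sample log-likelihood per customer. Pinsker's inequality gives $2\,\mathrm{TV}^2\le\mathrm{KL}$, so we state upper bounds for $\mathrm{KL}$ and lower bounds for $\mathrm{TV}$.

A possibly randomized learner is *polynomial-time* if computing $p$ and evaluating $p(S)$ both take time polynomial in $n$. We describe algorithms with real numbers. Carrying polynomially many bits has a negligible effect on our guarantees.

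The next theorem gives the benchmark with unlimited computation. Its proof is in Appendix C.

**Theorem 1** *There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $n$ and $a$.*

*(a) For $\epsilon\in(0,1/4]$, some learner uses $O(n\log n/\epsilon^5)$ customers and has $\mathbb E\,\mathrm{KL}(p)\le\epsilon$ for every ranking-based model.*

*(b) Every learner that uses at most $cn$ customers has $\mathbb E\,\mathrm{TV}(p)>\epsilon_0$ for some Markov chain choice model.*

## 3 Distribution of the Assortment Given the Purchase

Fix a ranking-based model and let $m_k=\mathbb P\{Z=k\}$. If $k$ is on the list $\sigma$, then $A_k$ denotes the set of products ahead of it. Define
$$\kappa=\sqrt{\frac a{1-a}},\qquad \chi_i(S)=\frac{a-\mathbf 1(i\in S)}{\sqrt{a(1-a)}},\qquad F_v(S)=\prod_{i\in N}\bigl(1+v_i\chi_i(S)\bigr)\quad\text{for } v\in\mathbb R^n.$$
We have $a\le\kappa^2\le2a$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions of $S$ refer to the distribution of the assortment, under which the $\chi_i$ are orthonormal. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix.

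Whenever a customer buys $k\in N$, we replace the indicator of $k$ in her assortment with a fresh coin of bias $a$, and call the result $\tilde S$. Given $Z=k$ and $A_k=A$, the set $\tilde S$ avoids $A$ and contains every other product independently with probability $a$. Its density is therefore $F_v$ with $v=\kappa\mathbf 1_A$, and the vector $\chi(\tilde S)$ has mean $v$. Using $\mathbb E_k$ for expectation over $v$ given $Z=k$, the density of $\tilde S$ given $Z=k$ is $r_k=\mathbb E_kF_v$, and
$$a\,\Theta_k(S\cup\{k\})=m_k\,r_k(S).\tag{1}$$
Thus, it is enough to estimate the mixtures $r_k$.

A customer buys the product in position $\ell+1$ of her list with probability at most $a(1-a)^\ell$. In that case, $|v|^2\le2a\ell$, so
$$\sum_{k\in N}m_k\,\mathbb E_k\,e^{|v|^2/4}\le\sum_{\ell\ge0}a\,e^{-a\ell/2}\le4.\tag{2}$$

Fix $\epsilon$ below a small absolute constant and put
$$B=8\log(1/\epsilon),\qquad\delta=\epsilon^{21},\qquad D=\min\{d,n/d\}.$$
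We call product $k$ *regular* if $m_k\ge\epsilon/n$ and $\mathbb E_ke^{|v|^2/4}\le1/\epsilon$. By (2), the other products have total purchase probability at most $5\epsilon$. A regular product satisfies
$$\mathbb E_k|v|^2\le B,\qquad\mathbb E_k|v|^4=O(1/\epsilon),\qquad\mathbb P_k\{|v|^2>B\}\le\epsilon.\tag{3}$$

We measure how much of the mixture a subspace $V\subset\mathbb R^n$ misses by
$$\mathrm{res}_k(V)=\max_{u\perp V,\ |u|\le1}\ \mathbb E_k\bigl\{\langle u,v\rangle^2\,\mathbf 1(|v|^2\le B)\bigr\}.$$

## 4 Learning Algorithm

In this section, $\tilde O(x)$ means $x\,(\log n/\epsilon)^{O(1)}$. "With high probability" means with failure probability $O(\epsilon/n)$.

### 4.1 Overview of the Algorithm

We take $T=nD(\log n/\epsilon)^C$ for a large absolute constant $C$. Each step below uses a separate quarter of the customers.

**Step 1.** Compute the observed purchase share $\hat m_k$ of each product.

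**Step 2. (Screening)** For each $k$, find a subspace $V_k$ of dimension $\tilde O(D)$ with a small residual.

**Step 3. (Projection)** Reduce $V_k$ to a subspace $V_k'$ whose dimension depends only on $\epsilon$.

**Step 4. (Selection)** Build finitely many mixtures of the functions $F_w$ with $w\in V_k'$, and select one as the estimate of $r_k$.

By Chernoff bounds, with high probability, we have $m_k\le2\hat m_k+1/n$ for all $k$, and every regular product is bought at least $\epsilon T/(8n)$ times in each quarter. So, any step can use $\tilde O(D)$ independent draws from $r_k$ when $k$ is regular.

We use two known tools, the first due to Minsker (2018) and the second described by Devroye and Lugosi (2001). Appendix A gives short proofs.

**Lemma 2** *Let $X$ be a random symmetric matrix of order at most $n$ with $\|\mathbb EX^2\|\le\nu$ for a known $\nu$. From $t$ independent copies, we can estimate $\mathbb EX$ in polynomial time with operator norm error $O(\sqrt{\nu\log(n/\zeta)/t})$, with probability at least $1-\zeta$.*

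**Lemma 3** *Let $r$ be a density and $\mathcal F$ a finite family of integrable functions. Suppose that we know $\int f\,\mathrm{sign}(f'-f'')$ within $\epsilon$ for all $f,f',f''\in\mathcal F$. From $O(\log(|\mathcal F|/\zeta)/\epsilon^2)$ draws from $r$, we can select $\hat f\in\mathcal F$ such that $\|\hat f-r\|_1\le3\min_{f\in\mathcal F}\|f-r\|_1+4\epsilon$ with probability at least $1-\zeta$.*

We also use a consequence of Weyl's inequality. Let $Q$ be positive semidefinite with trace at most $x$, and let $\|\hat Q-Q\|\le\theta$. Then,
$$u^\top Qu\le3\theta|u|^2\quad\text{for all $u$ orthogonal to the top $\lceil x/\theta\rceil$ eigenvectors of $\hat Q$.}\tag{4}$$

### 4.2 Screening Step

When assortments are large, we can test directly which products tend to be absent when $k$ is bought. When they are small, this test needs too many customers, and we pool the purchases of all products.

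**Lemma 4** *In polynomial time, we can compute subspaces $V_k$ such that, for each regular $k$, with high probability, $\dim V_k=\tilde O(D)$ and $\mathrm{res}_k(V_k)=O(\delta)$.*

*Proof.* We consider two cases.

*Large assortments.* Suppose that $a>\min\{\delta,n^{-1/2}\}$, so that $1/a\le D/\delta$. Put $\theta=\delta/B$. We have
$$\mathbb P\{i\in\tilde S\mid Z=k\}=a\,(1-\mathbb P_k\{i\in A_k\}).$$
By Bernstein's inequality, $O(\log(n/\epsilon)/(a\theta^2))=\tilde O(D)$ purchases of $k$ estimate every $\mathbb P_k\{i\in A_k\}$ within $\theta/2$. Let $V_k$ be spanned by the coordinates whose estimate is at least $\theta$.

By (3), $\mathbb E_k|A_k|\le B/a$, so $\dim V_k\le2B/(a\theta)$. A vector $u\perp V_k$ is supported on coordinates with $\mathbb P_k\{i\in A_k\}\le2\theta$. Since $\langle u,v\rangle^2\le|v|^2\sum_{i\in A_k}u_i^2$, we get $\mathrm{res}_k(V_k)\le2B\theta=2\delta$.

*Small assortments.* Suppose that $a\le\min\{\delta,n^{-1/2}\}$, so that $D=d$. Let $\sigma_\ell$ be the set of the first $\ell$ products on the list, or the whole list if it is shorter. Define the positive semidefinite matrix
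$$Q=\mathbb E\sum_{\ell\ge1}a(1-a)^{\ell-1}\,\mathbf 1_{\sigma_\ell}\mathbf 1_{\sigma_\ell}^\top .$$
Summing the geometric series gives
$$Q_{i,k}=\mathbb E\bigl\{\mathbf 1(i,k\in\sigma)\,(1-a)^{\max\{|A_i|,|A_k|\}}\bigr\}.$$
In particular, $Q_{k,k}=m_k/a$ and $\operatorname{tr}Q\le1/a$.

Write $\chi=\chi(\tilde S)$ and let $e_k$ be the $k$-th unit vector. By Section 3,
$$\mathbb E\{\chi_i\mathbf 1(Z=k)\}=a\kappa\,\mathbb E\{\mathbf 1(k\in\sigma,\ i\in A_k)(1-a)^{|A_k|}\}.$$
Of two products on a list, exactly one is ahead of the other. Hence, $Q$ can be estimated from single purchases through the identity
$$a\kappa\,Q=\mathbb E\bigl\{\mathbf 1(Z\ne0)\,(\chi e_Z^\top+e_Z\chi^\top+\kappa\,e_Ze_Z^\top)\bigr\}.\tag{5}$$

To control the variance, we split the products into $\Gamma=O(\log n)$ classes. Class $N_0$ has $n\hat m_k\le1$, and class $N_c$ has $2^{c-1}<n\hat m_k\le2^c$ for $c\ge1$. Then, $m_k|N_c|\le6$ for $k\in N_c$. Let $X_c$ be the $N_c\times N_c$ block of the random matrix in (5), and let $\chi_c$ be the restriction of $\chi$ to $N_c$.The matrix $X_c^2$ is dominated by a constant times
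$$\mathbf 1(Z\in N_c)\bigl(\chi_c\chi_c^\top+(|\chi_c|^2+1)\,e_Ze_Z^\top\bigr).$$
The mean of the first term has norm at most $\sum_km_k(1+\mathbb E_k|v|^2)$, which is $O(1)$ by (2). The mean of the second term is diagonal, with entries at most $m_k(|N_c|+1)\le7$.

Put $\theta=\delta^2\epsilon/(\Gamma ad)$. By Lemma 2, we can estimate every diagonal block of $Q$ within $\theta$ from
$$\tilde O\bigl((a\kappa\theta)^{-2}\bigr)=\tilde O(d^2/a)=\tilde O(nd)$$
customers. Let $V$ be spanned by the top $\lceil1/(a\theta)\rceil$ eigenvectors of each estimated block, so that $\dim V=\tilde O(d)$. For a unit vector $u\perp V$ with blocks $u_c$, positive semidefiniteness and (4) give
$$u^\top Qu\le\Gamma\sum_cu_c^\top Qu_c\le\frac{3\delta^2\epsilon}{ad}.\tag{6}$$

We claim that $V_k=V$ works for every regular $k$. Let $h=\lceil\delta/a\rceil\le2\delta/a$. For each $\ell\in\{|A_k|+1,\dots,|A_k|+h\}$, the set $\sigma_\ell$ consists of $A_k$ and at most $h$ other products. For these values of $\ell$,
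$$\langle u,\mathbf 1_{A_k}\rangle^2\le2\langle u,\mathbf 1_{\sigma_\ell}\rangle^2+2h,\qquad(1-a)^{|A_k|}\le2(1-a)^{\ell-1}.$$
Averaging over them yields
$$m_k\,\mathbb E_k\langle u,v\rangle^2=\kappa^2\,\mathbb E\bigl\{\mathbf 1(k\in\sigma)\,a(1-a)^{|A_k|}\langle u,\mathbf 1_{A_k}\rangle^2\bigr\}\le\frac{4\kappa^2}h\,u^\top Qu+2\kappa^2h\,m_k.$$
By (6) and $m_k\ge\epsilon/n$, we obtain $\mathbb E_k\langle u,v\rangle^2\le24\delta+8\delta$. $\square$

### 4.3 Projection Step

We now estimate the second moment matrix of $v$ inside $V_k$. A coordinate with large weight in $V_k$ would make the estimate noisy, because its product may be rarely offered. There are few such coordinates, and we ignore them.

**Lemma 5** *In polynomial time, we can compute subspaces $V'_k$ of dimension at most $\lceil B/\delta\rceil$ such that, for each regular $k$, with high probability, $\mathrm{res}_k(V_k')=O(\delta)$.*

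*Proof.* Let $L=\dim V_k$ and let the columns of $U$ be an orthonormal basis of $V_k$. Obtain $\bar U$ by setting to zero every row of $U$ with squared norm above $aL/\delta$. At most $\delta/a$ rows change, and $\bar U^\top\bar U\preceq I$. For each purchase of $k$, define
$$g=\bar U^\top\chi(\tilde S),\qquad Y=\tfrac1a\,\bar U^\top\operatorname{diag}(\mathbf 1_{\tilde S})\,\bar U,\qquad X=gg^\top-Y.$$
Given $A_k=A$, the mean of $\chi\chi^\top$ is $vv^\top+\operatorname{diag}(\mathbf 1_{N\setminus A})$. Thus, $\mathbb EX=\bar U^\top\mathbb E_k\{vv^\top\}\bar U$, which is positive semidefinite and has trace at most $B$.

To apply Lemma 2, we use $X^2\preceq2|g|^2gg^\top+2Y^2$. Given $A_k$, the vector $\xi=\chi-v$ has independent centered coordinates with variances at most $1$ and fourth moments at most $1/a$. For a unit vector $z$, expanding the product and using the bound on the rows of $\bar U$ gives
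$$\mathbb E\bigl\{|\bar U^\top\xi|^2\langle\bar Uz,\xi\rangle^2\mid A_k\bigr\}\le L+2+L/\delta.$$
Since $g=\bar U^\top v+\bar U^\top\xi$, it follows from (3) that
$$\mathbb E\{|g|^2\langle z,g\rangle^2\}=O\bigl(\mathbb E_k|v|^4+L\,\mathbb E_k|v|^2+L/\delta\bigr)=O(L/\delta).$$
Given $A_k$, the matrix $Y$ is a sum of independent positive semidefinite matrices of norm at most $L/\delta$, and its mean is at most $I$. So, $\mathbb EY^2\preceq(1+L/\delta)I$. By Lemma 2, $\tilde O(D)$ purchases estimate $\mathbb EX$ within $\delta$.

Let $V_k'$ be the image under $U$ of the span of the top $\lceil B/\delta\rceil$ eigenvectors of this estimate. A unit vector $u\perp V'_k$ has the form $u_0+Uz$, where $u_0\perp V_k$ and $z$ is orthogonal to these eigenvectors. We have
$$\langle u,v\rangle=\langle u_0,v\rangle+\langle\bar Uz,v\rangle+\langle(U-\bar U)z,v\rangle .$$
On the event $|v|^2\le B$, the first term has second moment $O(\delta)$ by Lemma 4. The second term has second moment at most $3\delta$ by (4). The third involves at most $\delta/a$ coordinates of $v$, so its square is at most $\kappa^2\delta/a\le2\delta$. $\square$

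### 4.4 Selection Step

The next lemma shows that a small residual, which is a statement about second moments, is enough to approximate the whole density.

**Lemma 6** *From $V_k'$, we can construct a family $\mathcal F_k$ of at most $\exp(\epsilon^{-O(1)})$ functions. Each has $L^2$ norm at most $\epsilon^{-4}$ and can be evaluated in time polynomial in $n$ and $1/\epsilon$. If $k$ is regular and $\mathrm{res}_k(V_k')=O(\delta)$, then some $f\in\mathcal F_k$ has $\|f-r_k\|_1=O(\epsilon)$.*

*Proof.* We have $\mathbb E\{F_vF_w\}=\prod_i(1+v_iw_i)$. This product consists of the terms with $\alpha\in\{0,1\}^n$ in the series $e^{\langle v,w\rangle}=\sum_\alpha v^\alpha w^\alpha/\alpha!$. Every term is a positive semidefinite kernel. Therefore, for any finitely supported signed measure $\mu$,
$$\Bigl\|\int F_v\,d\mu(v)\Bigr\|_2^2\le\iint e^{\langle v,w\rangle}\,d\mu(v)\,d\mu(w).\tag{7}$$

Let $\mu$ be the law of $v$ given $Z=k$, restricted to $|v|^2\le B$. By (3), $\int F_v\,d\mu$ is within $\epsilon$ of $r_k$ in $L^1$. Let $P$ project on $V_k'$ and put $v^\perp=v-Pv$. Applying (7) to the difference between $\mu$ and its image under $P$, we get
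$$\Bigl\|\int(F_v-F_{Pv})\,d\mu\Bigr\|_2^2\le\iint\bigl(e^{\langle v,w\rangle}-e^{\langle Pv,Pw\rangle}\bigr)d\mu\,d\mu\le e^B\iint|\langle v^\perp,w^\perp\rangle|\,d\mu\,d\mu.$$
By the Cauchy–Schwarz inequality, the last integral is at most the Frobenius norm of $\int v^\perp(v^\perp)^\top d\mu$. This matrix has trace at most $B$ and operator norm $O(\delta)$. The right side is thus $O(e^B\sqrt{B\delta})=O(\epsilon^2)$.

Next, round $Pv$ to a $\delta$-net of the ball of radius $\sqrt B$ in $V_k'$. By (7), each function changes by at most $(2e^B\sqrt B\,\delta)^{1/2}=O(\epsilon)$ in $L^2$. We now have a convex combination of the zero function and the functions $F_w$ with $w$ in the net, all with squared norm at most $e^B=\epsilon^{-8}$. The average of $\lceil\epsilon^{-10}\rceil$ independent draws from this combination has expected squared error at most $\epsilon^2$. We let $\mathcal F_k$ consist of all possible such averages. $\square$

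### 4.5 Performance of the Algorithm

Combining the steps gives our first main result. Appendix B completes the proof.

**Theorem 7** *There is an absolute constant $C$ such that, for every $n$, $a\in[1/n,1/2]$ and $\epsilon\in(0,1/4]$, a learner that uses*
$$T\le n\,\min\{d,n/d\}\,(\log n/\epsilon)^C$$
*customers achieves $\mathbb E\,\mathrm{KL}(p)\le\epsilon$ for every ranking-based model, and hence for every Markov chain choice model. Computing and evaluating $p$ take time at most $n^C\exp(\epsilon^{-C})$.*

## 5 Computational Lower Bounds

### 5.1 Planted Independent Sets

Let $G(n,s)$ be the random graph on $n$ vertices with edge probability $s$. In the planted graph $G(n,s,b)$, we choose a uniformly random set $I$ of $b$ vertices and delete all edges inside it. The first hypothesis is the planted clique conjecture, stated for the complement graph.

**Hypothesis 1** *For fixed $x\in(0,1/2)$, no randomized polynomial-time test distinguishes $G(n,1/2,\lfloor n^x\rfloor)$ from $G(n,1/2)$ with advantage bounded away from zero.*

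We call a vertex set $U$ *sparse* if $|U|\ge b/8$ and it spans at most $\frac s2\binom{|U|}2$ edges. When $bs/\log n\to\infty$, a Chernoff bound and a union bound show that $G(n,s)$ has no sparse set, with probability $1-o(1)$. So, Hypothesis 1 rules out finding a sparse set in its planted graph. The second hypothesis concerns smaller values of $s$.

**Hypothesis 2** *Fix $0<y<x<1$ with $2x-y<1$. No randomized polynomial-time algorithm finds a sparse set in $G(n,n^{-y}/2,\lfloor n^x\rfloor)$ with probability bounded away from zero.*

Hypothesis 2 says that the spectral threshold $b\approx\sqrt{n/s}$ (Feige and Ofek 2008) cannot be improved by a polynomial factor. It is less standard than Hypothesis 1. Jones et al. (2021) and Schramm and Wein (2022) give supporting evidence for closely related problems.

The next theorem is our second main result.

**Theorem 8** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\beta\in(0,1)$ and let $d=n^\beta$. In either case below, no polynomial-time learner achieves $\mathbb E\,\mathrm{TV}(p)\le\epsilon_0$ for all large $n$ and all Markov chain choice models.*

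*(a) Hypothesis 1 holds, $\beta>1/2$ and $T\le n^2/(d\log^5n)$.*

*(b) Hypothesis 2 holds, $\beta\le1/2$ and $T\le n^{1-\eta}d$ for a fixed $\eta\in(0,\beta)$.*

The rest of this section proves the theorem. Put $b=\lfloor1/a\rfloor=\lfloor n^{1-\beta}\rfloor$. Take $s=1/2$ in case (a), and $s=n^{-y}/2$ with $y=1-2\beta+\eta/2$ in case (b). The relevant hypothesis applies to these values. Moreover, $b^2s\le n$ and $bs$ grows polynomially in $n$. Since a learner can ignore customers, we may assume that
$$T=\lfloor nbs/\log^4n\rfloor .$$
We show that a learner with the stated accuracy lets us find a sparse set in $G(n,s,b)$ with probability at least $3/4-o(1)$.

### 5.2 Hard Instances

Split the vertices into three nearly equal parts $V_1,V_2,V_3$ and let $b_j=|I\cap V_j|$. With probability $1-o(1)$, every $b_j$ lies in $[b/4,b/2]$. We run the procedure for every possible triple and test each output for sparsity, so we may assume that $b_1,b_2,b_3$ are known.

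The $n$ products are the vertices of $V_1$ together with $n-|V_1|$ new products. We label them in a uniformly random order. We form $J=1+\lfloor n/(2b_1)\rfloor$ disjoint *nests* of size $b_1$. The first is the unknown set $I_1=I\cap V_1$, and we choose $I_2,\dots,I_J$ among the new products. Let $R$ be the set of products in no nest. We know $|R|$, but not $R$.

For numbers $W>0$ and $H\ge JW$ to be chosen, consider the following chain.

- On arrival, and from any product in $R$, the customer moves to each product in $R$ with probability $1/(H+|R|)$ and to each product in a nest with probability $W/((H+|R|)(b_1+1))$. Otherwise, she moves to $0$.
- From a product in $I_j$, she moves to a uniformly random element of $I_j\cup\{0\}$.

Conditioning on the first move that does not land in $R\setminus S$ gives
$$\Theta_k(S)=\frac1{H+|S\cap R|}\times\begin{cases}1&k\in S\cap R,\\[2pt] \dfrac W{1+|S\cap I_j|}&k\in S\cap I_j,\\[6pt] H-JW+\displaystyle\sum_{j=1}^J\frac W{1+|S\cap I_j|}&k=0.\end{cases}\tag{8}$$

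The denominators in (8) can be removed with a latent variable. Let $\Lambda(x,c)$ be the distribution on $t\ge0$ with density proportional to $e^{-ct}(1-a+ae^{-t})^x$. Its normalizing constant is $z(x,c)=\mathbb E\{1/(c+\mathrm{Bin}(x,a))\}$. Put
$$a(t)=\frac{ae^{-t}}{1-a+ae^{-t}}\in[a(1-t),\,a].$$
For a set $X$, suppose that we draw $t\sim\Lambda(|X|,c)$ and then offer each product of $X$ independently with probability $a(t)$. Since $\int_0^\infty e^{-(c+j)t}dt=1/(c+j)$, the resulting set has density
$$\frac1{z(|X|,c)\,(c+|S\cap X|)}\tag{9}$$
relative to independent offers with probability $a$.

We choose
$$W=\frac1{z(b_1-1,2)},\qquad W'=W\,z(b_1,1),\qquad H=JW+W'\,\frac{|V_2|-b_2}{b_2}.$$
Because $ab_1\le1/2$, both $W$ and $W'$ lie in $[1,3]$. Both $J$ and $H$ are within absolute constant factors of $d$.

### 5.3 Generating the Purchase History

We first describe a sampler that knows $I$. One trial has four steps.

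**Step 1.** Choose an *anchor* with probability proportional to its weight. Each product has weight $2a$, each vertex of $V_2$ has weight $W'/b_2$ and each of $I_2,\dots,I_J$ has weight $W'$. The *active nest* is $I_j$ if the anchor is $I_j$ or a product in $I_j$. It is $I_1$ if the anchor is in $I\cap V_2$, and it is empty otherwise. Draw $t'\sim\Lambda(|R|,H)$. Independently, draw $t\sim\Lambda(b_1-1,2)$ if the anchor is a product and $t\sim\Lambda(b_1,1)$ otherwise.

**Step 2.** Form a provisional set. Include the anchor if it is a product. Include every other product independently, with probability $2a(t)$ if it is in the active nest and $2a$ otherwise.

**Step 3.** Keep each member of the provisional set independently, with probability $1/2$ if it is in a nest and $a(t')/(2a)$ if it is in $R$. Call the result $S$.

**Step 4.** If the anchor is a product $k$, then output $(S,k)$ when $k\in S$ and discard the trial otherwise. If the anchor is not a product, then output $(S,0)$.

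We check that an output is distributed as a customer under (8). By (9), the products in $R$ contribute a factor proportional to $1/(H+|S\cap R|)$ for every anchor. This includes an anchor $k\in R$, whose weight $2a$ times its probability of being kept equals $a(t')$. The remaining factors, including the anchor weights, are as follows.

- An anchor $k\in R$ contributes $\mathbf 1(k\in S)$.
- An anchor $k\in I_j$ contributes $\mathbf 1(k\in S)\,W/(1+|S\cap I_j|)$, by (9) with $X=I_j\setminus\{k\}$.
- The non-product anchors with active nest $I_j$ have total weight $W'$. They contribute $W/(1+|S\cap I_j|)$.
- The remaining anchors have total weight $H-JW$, which is their contribution.

These factors match (8). A trial is retained with probability at least $1/3$ for large $n$, so $4T$ trials yield $T$ independent customers with probability $1-o(1)$.

The next lemma shows that the graph can replace the knowledge of $I$.

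**Lemma 9** *From the graph, we can generate $4T$ trials in polynomial time so that their joint distribution with $I$ is within $o(1)$ in total variation of that under the sampler above.*

*Proof.* Drawing the anchor and the latent variables does not require $I$, and neither does Step 4. We simulate Steps 2 and 3 with disjoint sets of vertex pairs.

*Simulating Step 2.* This step needs $I$ only for an anchor $k\in V_1\cup V_2$ and a product $i\in V_1$. We include $i$ if either of two independent coins equals one. The first has bias $2a(t)$. The second has bias $(2a-2a(t))/(1-2a(t))\le2a$, except that it must be zero when $k,i\in I$.

For each unordered pair $\{k,i\}$, collect the second coins of all trials in which one of the two is the anchor and the other is the product. With probability $1-o(1)$, every vertex is the anchor $O(T/n)$ times. Under the stated biases, the probability $q$ that some collected coin equals one is then $O(aT/n)\le s$.

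If $\{k,i\}$ is an edge, then, with probability $q/s$, we draw the collected coins conditional on not all being zero. In every other case, we set them to zero. A pair inside $I$ is never an edge, and every other pair is an edge independently with probability $s$. Hence, the coins have exactly the required distribution.

*Simulating Step 3.* This step needs to know whether $i\in V_1$ is in $I$. We use a weak signal of this fact. Let $Y_i=1$ if $i$ has at most $x=\lfloor s|V_3|\rfloor$ neighbors in $V_3$, and let $Y_i=0$ otherwise. Given $I$, these bits are independent of each other and of Step 2. The mean of $Y_i$ is a known number $\alpha$ when $i\in I$, and it is $\alpha-\gamma$ otherwise, where
$$\gamma=\sum_{\ell=|V_3|-b_3}^{|V_3|-1}s\,\mathbb P\{\mathrm{Bin}(\ell,s)=x\}=\Omega\bigl(b\sqrt{s/n}\bigr).$$
The lower bound follows from the local limit theorem for the binomial distribution, since $|x-\ell s|\le bs+1=O(\sqrt{ns})$.

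Consider all the decisions to keep or drop product $i$. If $i\in I$, then their distribution $P_1$ is that of fair coins. Otherwise, their distribution $P_0$ has biases $(1-\Delta_\tau)/2$, where $0\le\Delta_\tau\le t'_\tau$ and $\tau$ indexes the trials whose provisional set contains $i$.

With probability $1-o(1)$, every product is in $O(aT)$ provisional sets. Also, $\Lambda(|R|,H)$ is stochastically dominated by an exponential distribution with rate $H$. So, with probability $1-o(1)$, every $t'_\tau$ is $O(\log n/d)$. On these events,
$$\sum_\tau\Delta_\tau^2=O(aT\log^2n/d^2)=O(\gamma^2/\log^2n).$$
The likelihood ratio $P_0/P_1$ is a product of the factors $1\pm\Delta_\tau$. By Hoeffding's inequality, $|P_0/P_1-1|\le\gamma/2$ outside an event of probability $n^{-\omega(1)}$ under both distributions. Let $\psi=P_0/P_1-1$ outside this event and $\psi=0$ on it.

We draw the decisions from the distribution proportional to
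$$P_1\cdot\Bigl(1+\frac{\alpha-Y_i}\gamma\,\psi\Bigr).$$
The factor in parentheses lies in $[1/2,3/2]$, so rejection sampling is efficient. The normalizing constant is $1\pm n^{-\omega(1)}$. The mean of $(\alpha-Y_i)/\gamma$ is zero when $i\in I$ and one otherwise. After averaging over $Y_i$, the distribution is therefore within $n^{-\omega(1)}$ of $P_1$ or $P_0$, as required. Summing the errors over $i$ completes the proof. $\square$

### 5.4 Recovering the Planted Set

We run the learner on the simulated customers. By Lemma 9, at a cost of $o(1)$ in probability, we may analyze it as if they came exactly from (8).

The model (8) is symmetric in the nests, and the labels are uniformly random. Given the model and the data, $I_1$ is thus equally likely to be any of the $J$ nests. By Markov's inequality, with probability at least $3/4$,
$$\sum_{k\in I_1}\mathbb E\bigl\{\mathbf 1(k\in S)\,|p_k(S)-\Theta_k(S)|\bigr\}\le8\epsilon_0/J.\tag{10}$$

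For $k\in I_1$, let $y_k(S)=\Theta_k(S\cup\{k\})$. This function is at most $\bar y=W/(2H)$, which is of order $1/d$. Let $f_k(S)=\min\{p_k(S\cup\{k\}),\bar y\}$. Since $Jab_1=\Omega(d)$, (10) gives some $k\in I_1$ with $\|f_k-y_k\|_1=O(\epsilon_0\bar y)$. For this $k$, we have $\|f_k-y_k\|_2^2=O(\epsilon_0\bar y^2)$.

Define $\partial_if=\mathbb E\{f\mid i\notin S\}-\mathbb E\{f\mid i\in S\}$. For $i\in I_1\setminus\{k\}$, no other product of $I_1\setminus\{k\}$ is offered with probability at least $1/2$. So, (8) and Jensen's inequality give
$$\partial_iy_k\ge\frac W{12(H+d)}\ge c_0\bar y$$
for an absolute constant $c_0>0$. For $i\notin I_1$, we have $\partial_iy_k\le\bar y/H=o(\bar y)$. By Bessel's inequality for the functions $\chi_i$,
$$a(1-a)\sum_{i\in N}(\partial_if_k-\partial_iy_k)^2\le\|f_k-y_k\|_2^2=O(\epsilon_0\bar y^2).\tag{11}$$

We can estimate every $\partial_if_k$ within $c_0\bar y/8$, with probability $1-o(1)$, by evaluating the predictor on polynomially many random assortments. Let $U$ consist of $k$ and the vertices of $V_1$ whose estimate exceeds $c_0\bar y/2$. Each misclassified vertex contributes $\Omega(a\bar y^2)$ to the left side of (11). Therefore, $|U\triangle I_1|=O(\epsilon_0b)$, which is at most $b_1/100$ for a small enough absolute constant $\epsilon_0$. We do not know $k$, so we try every $k\in V_1$.

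It remains to check that $U$ is sparse. Any set with $|U\triangle I_1|\le b_1/100$ has at least $b/8$ vertices, and at most a fraction $1/40$ of its pairs are not inside $I$. It fails to be sparse with probability $\exp(-\Omega(b^2s))$. There are $\exp(O(b\log n))$ such sets and $bs/\log n\to\infty$, so all of them are sparse with probability $1-o(1)$.

We thus find a sparse set in polynomial time with probability at least $3/4-o(1)$. This contradicts the relevant hypothesis and proves Theorem 8. $\square$

## 6 Conclusions and Research Directions

Under independently drawn assortments, the quadratic parameter count of the Markov chain choice model overstates the data needed for predictions of fixed accuracy. A nearly linear number of customers always carries enough information. Our algorithm uses about $n\min\{d,n/d\}$ customers, and under the two hypotheses no polynomial-time method improves the exponent. By this measure, Markov chain choice models are as hard to learn as all ranking-based models.

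Our algorithm establishes a growth rate. Its constants are large and we have not tested it on data. One research direction is to make its running time polynomial in $1/\epsilon$. Another is to return a transition matrix with the same guarantee, and in particular to determine whether the expectation-maximization algorithm achieves it. It also remains open whether Hypothesis 1 alone gives the tight bound for $d<\sqrt n$, and how the answer changes when offer decisions are correlated across products.

## A Appendix: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $\ell=\log(2n/\zeta)$ and $x=\sqrt{\nu t/\ell}$. Obtain $\bar X$ by clipping the eigenvalues of $X$ to $[-x,x]$. Then, $\bar X^2\preceq X^2$ and $\pm(X-\bar X)\preceq X^2/x$, so the bias has norm at most $\nu/x$.

By the matrix Bernstein inequality (Tropp 2012), the average of $t$ independent copies of a symmetric matrix with norm at most $x$ and variance at most $\nu$ is within $O(\sqrt{\nu\ell/t}+x\ell/t)$ of its mean, with probability at least $1-\zeta$. We apply it to $\bar X$. All three error terms are $O(\sqrt{\nu\ell/t})$. $\square$

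*Proof of Lemma 3.* Consider the tests $g=\mathrm{sign}(f'-f'')$. By Hoeffding's inequality, with probability at least $1-\zeta$, the sample mean of every test is within $\epsilon$ of $\int rg$. Choose $\hat f$ to minimize the largest gap between these sample means and the known approximations of $\int fg$.

Let $f^*$ be a best member of $\mathcal F$. Its largest gap is at most $\|f^*-r\|_1+2\epsilon$. If the integrals are exact, then this bound improves to $\|f^*-r\|_1+\epsilon$, and the test $\mathrm{sign}(\hat f-f^*)$ gives $\|\hat f-f^*\|_1\le2\|f^*-r\|_1+2\epsilon$. In general, it gives $\|\hat f-f^*\|_1\le2\|f^*-r\|_1+6\epsilon$.

To obtain the stated constant, we take the sample means within $\epsilon/2$ and use only pairwise tests. For each pair $f,f'$, use one test $g=\mathrm{sign}(f-f')$, and let $G(f,f')$ and $G(f',f)$ be the gaps of $f$ and $f'$ on this test. Choose $\hat f$ to minimize $\max_{f'}G(f,f')$. If the integrals are known within $\epsilon'$, then the same argument gives
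$$\|\hat f-r\|_1\le3\|f^*-r\|_1+\epsilon+4\epsilon'.$$
This is the stated bound when $\epsilon'\le3\epsilon/4$. With $\epsilon'=\epsilon$, the argument proves the lemma with $5\epsilon$ in place of $4\epsilon$. In Appendix B we take $\epsilon'=\epsilon/2$, and in Appendix C the integrals are exact, so the stated bound holds in both uses. $\square$

## B Appendix: Proof of Theorem 7

We first bound $\mathrm{TV}$. By Lemma 6 and Chebyshev's inequality, we can estimate within $\epsilon/2$, with high probability, the $L^1$ norms of the members of $\mathcal F_k$ and all the integrals needed in Lemma 3. This takes $n\exp(\epsilon^{-O(1)})$ simulated assortments and no customers.

Remove the members whose estimated norm exceeds $2$. The zero function remains, as does the approximation in Lemma 6. Apply Lemma 3 to select $f_k$, and set $f_k=0$ if product $k$ has too few purchases.

With probability $1-O(\epsilon)$, we have $\|f_k\|_1\le3$ for all $k$ and $\|f_k-r_k\|_1=O(\epsilon)$ for all regular $k$. Averaging $f_k$ over the $k$-th coordinate preserves these bounds, because $r_k$ does not depend on that coordinate. Set $\tilde p_k(S)=\hat m_kf_k(S)/a$ for $k\in S$. By (1),
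$$\mathbb E\sum_{k\in S}|\tilde p_k(S)-\Theta_k(S)|=\sum_{k\in N}\|\hat m_kf_k-m_kr_k\|_1\le3\sum_{k\in N}|\hat m_k-m_k|+O(\epsilon).$$
The last sum has mean $O(\sqrt{n/T})=O(\epsilon)$.

To obtain a distribution $p(S)$, replace negative values with zero, scale the values down if their sum exceeds one, and give the remainder to option $0$. These changes increase the error by at most a constant factor. Hence, $\mathbb E\,\mathrm{TV}(p)=O(\epsilon)$.

The next lemma converts this bound into one on the log-likelihood. Rescaling $\epsilon$ then proves Theorem 7.

**Lemma 10** *Under any ranking-based model, suppose that $\mathbb E\,\mathrm{TV}(p)=O(\epsilon)$. Using $O(n\log(n/\epsilon))$ further customers, we can efficiently construct $p'$ with $\mathbb E\,\mathrm{KL}(p')=O(\epsilon\log(1/\epsilon))$.*

*Proof.* Compute the purchase shares $\hat m_k$ of the further customers, and put $\omega_k=\hat m_k+1/n$ and $\omega(S)=\sum_{k\in S}\omega_k$. Define $q_k(S)=\omega_k/(2\omega(S))$ for $k\in S$, and give the remaining probability to $0$. Let $p'=(1-\epsilon)p+\epsilon q$.

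With probability at least $1-\epsilon/n$, we have $m_k\le2\omega_k$ for all $k$. Since $\mathrm{KL}(p')\le\log(4n/\epsilon)$ always holds, we may assume that this event occurs.

For a fresh customer, let $Y=\Theta_Z(S)/p'_Z(S)$. We have $\epsilon Y\le2$ when $Z=0$. Otherwise, (1) gives $\epsilon Y\le4\,r_Z(S)\,\omega(S)/a$. We also have $\mathbb E\{\omega(S)/a\}\le2$. By Jensen's inequality and (2),
$$\mathbb E\{\mathbf 1(Z\ne0)\,r_Z(S)^{1/4}\}=\sum_km_k\,\mathbb E\{r_k^{5/4}\}\le\sum_km_k\,\mathbb E_k(1+\kappa^2)^{|A_k|/4}\le4 .$$
The Cauchy–Schwarz inequality now gives $\mathbb EY^{1/8}=O(\epsilon^{-1/8})$. Using $\log Y\le16Y^{1/16}$, the outcomes with $Y>\epsilon^{-18}$ contribute $O(\epsilon)$ to $\mathrm{KL}(p')=\mathbb E\log Y$.

For $1\le Y\le\epsilon^{-18}$, we use $Y\log Y\le(Y-1)(1+\log Y)$. These outcomes contribute at most $\mathrm{TV}(p')\,(1+18\log(1/\epsilon))$. The outcomes with $Y<1$ contribute negatively, and $\mathrm{TV}(p')\le\mathrm{TV}(p)+\epsilon$. $\square$

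## C Appendix: Proof of Theorem 1

*Part (a).* Cut every list after $\ell=\lceil\log(1/\epsilon)/a\rceil$ products. This changes a customer's choice with probability at most $\epsilon$. Next, replace the model with the uniform mixture of $K=\lceil2d/\epsilon^2\rceil$ independently sampled lists. For fixed $S$, the expected $\ell_1$ error from sampling is at most $\sqrt{(|S|+1)/K}$, and its average over $S$ is at most $\epsilon$.

Thus, some uniform mixture of $K$ lists of length at most $\ell$ has error $O(\epsilon)$. The logarithm of the number of such mixtures is at most
$$K\ell\log(n+1)=O\bigl(n\log n\,\log(1/\epsilon)/\epsilon^2\bigr).$$
Apply Lemma 3 to the corresponding joint distributions of $(S,Z)$, and then apply Lemma 10. Rescaling $\epsilon$ gives the claim.

*Part (b).* Multinomial logit models are Markov chain choice models (Blanchet et al. 2016). Form $\lfloor n/2\rfloor$ pairs of products, and give the two products in each pair the weights $1$ and $2$ in an independent, uniformly random order. A leftover product has weight $1$, and the no-purchase option has weight $d$.

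Fix a pair. Let $x\ge1$ be the total weight of the available options outside it, so that $\mathbb Ex\le3d$. The purchase probabilities of its two products differ by at least
$$a(1-a)\,\mathbb E\Bigl\{\frac2{x+2}-\frac1{x+1}\Bigr\}\ge\frac a2\,\mathbb E\Bigl\{\frac1{6x}\Bigr\}\ge\frac1{36n}.$$

Swapping the weights in the pair affects only the assortments that meet it, which have probability at most $2a$. On such an assortment, the pair's choice probabilities are $O(1/d)$ and change by bounded factors. The other choice probabilities change by a factor of $1+O(1/d)$. So, the Kullback–Leibler divergence per customer is $O(a/d)=O(1/n)$.

If $T\le cn$ for a small constant $c$, then Pinsker's inequality shows that any rule guesses the order of this pair incorrectly with probability at least $1/4$. Apply this to the rule that compares the overall purchase probabilities implied by $p$. Each incorrect guess contributes at least $1/(36n)$ to the $\ell_1$ error of these probabilities, and that error is at most $2\,\mathrm{TV}(p)$. Averaging over the random model gives $\mathbb E\,\mathrm{TV}(p)\ge\lfloor n/2\rfloor/(288n)>1/1000$. $\square$
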